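# A short convergence proof for inexact Newton methods globalized by backtracking and subspace trust-regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note we study the hybrid inexact Newton method of Bellavia and Berrone, which tries a bounded number of backtracks and then switches to an elliptical subspace trust-region strategy. We give a short, self-contained proof of its convergence theorem under the original assumptions: the Jacobian is bounded and Lipschitz continuous in a uniform neighborhood of the iterates, no iterate is stationary, and the scaling matrices and their inverses are bounded. The theorem says that, if the Jacobian is invertible at a limit point, then that point is a solution, the whole sequence converges to it, and full inexact Newton steps are eventually taken. The proof rests on one inequality: any two consecutive iterations reduce the merit function by at least a fixed multiple of the squared gradient norm. The convergence theorem for the pure subspace trust-region method is obtained in the same way.

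*AMS subject classifications:* 65H10; 65K05

*Keywords:* Inexact Newton methods; Backtracking; Trust-region methods; Global convergence

## 1. Introduction

We consider a system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

with $F:\mathbb R^n\to\mathbb R^n$ differentiable, and its merit function $f(x)=\frac12\|F(x)\|^2$. Inexact Newton methods [4] for (1.1) are made globally convergent by backtracking [5] or by trust-regions [5,8]. For systems coming from the Navier–Stokes equations, Bellavia and Berrone [1] studied an elliptical subspace trust-region method (ESTR) and combined it with backtracking into a hybrid method (HIN). Their main result, [1, Theorem 3.3], establishes the convergence of HIN, while [1, Theorem 3.2] treats ESTR.

The proof in [1] joins two convergence theories. If infinitely many backtracking steps occur along a convergent subsequence, it applies a divergent-series criterion of Eisenstat and Walker [5]. Otherwise it applies a lemma whose proof is omitted, being an adaptation of the trust-region theorems [7, Theorems 4.7–4.8]. Two further results of [5] are invoked for the convergence of the iterates and for the acceptance of the full step.

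The classical trust-region theory itself has two stages. One first proves $\liminf\|\nabla f(x_k)\|=0$, and then obtains the limit by summing over the stretches of iterations on which the gradient is large [2,7]. The recent general framework of Rieussec and Bastin [10] follows this route too. Curtis, Lubberts and Robinson [3] avoid it by setting the radius proportional to $\|\nabla f(x_k)\|$ after every accepted step, so that every such step reduces $f$ by a multiple of $\|\nabla f(x_k)\|^2$. A related, older device is to start every iteration from a radius above a fixed threshold [6]. The update rule of [1], however, restores the radius only after a *very* successful step.

Here we show that this weaker rule still allows a direct argument in the manner of [3], provided that two iterations are examined together. If the radius is too small to guarantee a good decrease, then the step is very successful and changes the gradient little. The radius is therefore restored, and the next iteration supplies the decrease. Backtracking steps supply it at once. Under the assumptions of [1], recalled in Section 2, this gives

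$$f(x_k)-f(x_{k+2})\ge c\,\|\nabla f(x_k)\|^2\qquad\text{for all }k\ge0, \tag{1.2}$$

with a constant $c>0$. Both theorems of [1] then follow by short local arguments. The proofs use only elementary calculus.

## 2. The numerical methods

We recall the methods of [1]. Norms are Euclidean, and we write $F_k=F(x_k)$, $J_k=F'(x_k)$ and $g_k=\nabla f(x_k)=J_k^{\mathrm T}F_k$. The parameters are

$$\eta_{\max},\,t,\,\alpha_1\in(0,1),\qquad 0<\theta_m<\theta_{\max}<1,\qquad 0<\beta_1<\beta_2<1,\qquad \Delta_0,\,\Delta_{\min}>0,$$

and a positive integer $MAXBT$. Each iteration starts from a forcing term $\bar\eta_k\in[0,\eta_{\max}]$ and an inexact Newton step $\bar s_k$, that is, a vector with

$$\|F_k+J_k\bar s_k\|\le\bar\eta_k\|F_k\|. \tag{2.1}$$

### 2.1. Backtracking technique

Starting from $\lambda=1$, the steplength $\lambda$ is multiplied by factors in $[\theta_m,\theta_{\max}]$, at most $MAXBT$ times, until

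$$\|F(x_k+\lambda\bar s_k)\|\le\bigl(1-t\lambda(1-\bar\eta_k)\bigr)\|F_k\|. \tag{2.2}$$

In the notation of [1], $\lambda(1-\bar\eta_k)=1-\eta_k$. If (2.2) is reached, backtracking *succeeds* and returns $s_k=\lambda\bar s_k$, where $\theta_m^{MAXBT}\le\lambda\le1$.

### 2.2. Elliptical subspace trust-region technique

Let $D_k$ be a positive definite diagonal matrix, and put

$$m_k(s)=\tfrac12\|F_k+J_ks\|^2=f(x_k)+g_k^{\mathrm T}s+\tfrac12\|J_ks\|^2,\qquad
\rho_k(s)=\frac{f(x_k)-f(x_k+s)}{m_k(0)-m_k(s)}.$$

A *trial step of radius* $\Delta>0$ is any solution of

$$\min\bigl\{m_k(s):\ \|D_ks\|\le\Delta,\ \ s\in\operatorname{span}\{D_k^{-2}g_k,\bar s_k\}\bigr\}. \tag{2.3}$$

We reserve $\Delta_k$ for the radius at the start of iteration $k$, and write $\Delta$ for the working radius.

**ESTR Method** (iteration $k$)

1. Choose $\bar\eta_k$ and $\bar s_k$ satisfying (2.1). Set $\Delta=\Delta_k$.
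2. Repeat the following until $\rho_k(s_k)\ge\beta_1$: compute a trial step $s_k$ of radius $\Delta$, and replace $\Delta$ by $\alpha_1\min\{\Delta,\|D_ks_k\|\}=\alpha_1\|D_ks_k\|$.
3. Set $x_{k+1}=x_k+s_k$ and select $D_{k+1}$.
4. Set $\Delta_{k+1}=\max\{\Delta_{\min},2\|D_ks_k\|\}$ if $\rho_k(s_k)\ge\beta_2$, and $\Delta_{k+1}=\Delta$ otherwise.

The hypotheses of [1] on the generated sequence $\{x_k\}$ are the following.

**Assumption (H).** For some $r>0$, the Jacobian $F'$ is bounded and Lipschitz continuous on $L=\bigcup_{k\ge0}\{x:\|x-x_k\|\le r\}$. Moreover, $g_k\ne0$ for all $k$, and $\{\|D_k\|\}$ and $\{\|D_k^{-1}\|\}$ are bounded.

The next statement is [1, Theorem 3.2]. All proofs are given in Appendix A.

**Theorem 2.1.** *Let $\{x_k\}$ be generated by the ESTR method and let (H) hold. Then $\|\nabla f(x_k)\|\to0$. If $x^*$ is a limit point of $\{x_k\}$ and $F'(x^*)$ is invertible, then $F(x^*)=0$, $x_k\to x^*$, and*

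$$\|F_k+J_ks_k\|\le\bar\eta_k\|F_k\|\qquad\text{for all large }k. \tag{2.4}$$

In [1], the condition $\Delta_k>\Delta_{\min}$ is listed among the data of each iteration, although Step 4 does not enforce it. We need only that the radii are positive and that

$$\rho_k(s_k)\ge\beta_2\quad\Longrightarrow\quad\Delta_{k+1}\ge\Delta_{\min}. \tag{2.5}$$

Our proofs therefore cover the update as written, and also the variant that raises the radius above $\Delta_{\min}$ before every iteration.

### 2.3. The hybrid procedure

The hybrid method enters the trust-region loop only when backtracking fails.

**HIN Method** (iteration $k$)

1. Choose $\bar\eta_k$ and $\bar s_k$ satisfying (2.1). Set $\Delta=\Delta_k$.
2. Apply the backtracking technique. If it succeeds, let $s_k$ be the step it returns.
3. If it fails, compute $s_k$ by Step 2 of the ESTR method.
4. Perform Steps 3 and 4 of the ESTR method.

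The main theorem is [1, Theorem 3.3].

**Theorem 2.2.** *Let $\{x_k\}$ be generated by the HIN method and let (H) hold. If $x^*$ is a limit point of $\{x_k\}$ and $F'(x^*)$ is invertible, then*

(a) $F(x^*)=0$;

(b) $x_k\to x^*$;

(c) $s_k=\bar s_k$ *for all large $k$.*

## 3. Convergence analysis

### 3.1. Decrease over two iterations

The global behaviour of both methods is governed by the following result.

**Theorem 3.1.** *Let $\{x_k\}$ be generated by the ESTR method or by the HIN method, and let (H) hold. Then (1.2) holds for some $c>0$, and consequently*

$$\sum_{k=0}^\infty\|\nabla f(x_k)\|^2\le\frac{2f(x_0)}{c}. \tag{3.1}$$

### 3.2. Conclusions on the analysis

- Inequality (1.2) replaces the divergent-series criterion, both stages of the classical trust-region argument, and the case distinction on how often backtracking succeeds. Its proof needs no induction on the radii and no subsequences.
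- It also gives more than is stated in [1]. Under (H), $\nabla f(x_k)\to0$ for the HIN method whether or not a limit point exists. For either method, at most $2f(x_0)/(c\varepsilon^2)$ iterates satisfy $\|\nabla f(x_k)\|\ge\varepsilon$.
- Several ingredients are known, and we reprove them in full. Estimate (A.1) is Powell's Cauchy decrease bound [9]. The fact that short steps are very successful is classical; see [2, Theorem 6.4.2] and [10, Theorem 2.2]. Case 2 in the proof of Theorem 3.1 is essentially the argument of [3], and the local arguments follow ideas of [4,5]. Our contribution is Case 3 of that proof, together with the resulting treatment of both kinds of step by one inequality.

## Appendix A

We begin with estimates common to both methods, assuming (H) throughout. Let $M\ge1$ be an upper bound for $\|F_0\|$, for all $\|D_k\|$ and $\|D_k^{-1}\|$, and for the norm and the Lipschitz constant of $F'$ on $L$.

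The vector $d=-D_k^{-2}g_k/\|D_k^{-1}g_k\|$ satisfies $\|D_kd\|=1$, $\|J_kd\|\le M^2$ and $-g_k^{\mathrm T}d=\|D_k^{-1}g_k\|\ge\|g_k\|/M$. Comparing a trial step $s$ of radius $\Delta$ with the feasible point $\tau d$, we get

$$m_k(0)-m_k(s)\ge\frac{\tau\|g_k\|}{M}-\frac{\tau^2M^4}{2}\ge\frac{\tau\|g_k\|}{2M}
\qquad\text{for }\ 0<\tau\le\min\Bigl\{\Delta,\frac{\|g_k\|}{M^5}\Bigr\}. \tag{A.1}$$

In particular $s\neq0$, the radii stay positive, and the denominator of $\rho_k(s)$ is positive. Thus accepted steps of either kind decrease $f$, so that $\|F_k\|\le M$ and $\|g_k\|\le M^2$.

For $\|s\|\le r$, the identity

$$\nabla f(x_k+s)-g_k=F'(x_k+s)^{\mathrm T}\bigl(F(x_k+s)-F_k\bigr)+\bigl(F'(x_k+s)-J_k\bigr)^{\mathrm T}F_k$$

gives the first of the bounds

$$\|\nabla f(x_k+s)-g_k\|\le2M^2\|s\|,\qquad f(x_k+s)-m_k(s)\le M^2\|s\|^2. \tag{A.2}$$

The second follows by integrating the first, since $m_k(s)\ge f(x_k)+g_k^{\mathrm T}s$.

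Now put

$$\sigma=\min\Bigl\{\frac{1-\beta_2}{4M^5},\ \frac r{M^3},\ \frac{\Delta_{\min}}{M^2}\Bigr\}.$$

**Lemma A.1.** *If a trial step $s$ satisfies $\|D_ks\|\le\sigma\|g_k\|$, then $\rho_k(s)\ge\beta_2$ and $\|\nabla f(x_k+s)\|\ge\frac12\|g_k\|$.*

**Proof.** Let $\tau=\|D_ks\|$. This value is admissible in (A.1), and $\|s\|\le M\tau\le M^3\sigma\le r$. By (A.1) and (A.2),

$$1-\rho_k(s)=\frac{f(x_k+s)-m_k(s)}{m_k(0)-m_k(s)}\le\frac{M^4\tau^2}{\tau\|g_k\|/(2M)}\le2M^5\sigma\le1-\beta_2,$$

and $\|\nabla f(x_k+s)-g_k\|\le2M^3\sigma\|g_k\|\le\frac12\|g_k\|$. □

The working radius decreases at least geometrically, so the lemma also shows that the trust-region loop terminates.

**Proof of Theorem 3.1.** Let $\omega=t\,\theta_m^{MAXBT}(1-\eta_{\max})\in(0,1)$, and define $c$ by

$$4c=\min\Bigl\{\frac{\omega}{2M^2},\ \frac{\alpha_1\beta_1\sigma}{2M}\Bigr\}.$$

*Case 1: $s_k$ comes from backtracking.* By (2.2), $\|F_{k+1}\|\le(1-\omega)\|F_k\|$. As $\|g_k\|\le M\|F_k\|$,

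$$f(x_k)-f(x_{k+1})\ge\omega f(x_k)\ge4c\|g_k\|^2.$$

*Case 2: $s_k$ comes from the trust-region loop and $\Delta_k\ge\sigma\|g_k\|$.* By Lemma A.1, every rejected trial step $s$ has $\|D_ks\|>\sigma\|g_k\|$. Hence every radius tried is at least $\alpha_1\sigma\|g_k\|$. Taking this value for $\tau$ in (A.1),

$$f(x_k)-f(x_{k+1})\ge\beta_1\bigl(m_k(0)-m_k(s_k)\bigr)\ge4c\|g_k\|^2.$$

*Case 3: $s_k$ comes from the trust-region loop and $\Delta_k<\sigma\|g_k\|$.* Then Lemma A.1 applies to $s_k$. Together with (2.5), it gives

$$\|g_{k+1}\|\ge\tfrac12\|g_k\|,\qquad\Delta_{k+1}\ge\Delta_{\min}\ge\sigma M^2\ge\sigma\|g_{k+1}\|.$$

So iteration $k+1$ falls under Case 1 or Case 2, and

$$f(x_{k+1})-f(x_{k+2})\ge4c\|g_{k+1}\|^2\ge c\|g_k\|^2.$$

Since $\{f(x_k)\}$ decreases, (1.2) holds in every case. Summing over $k$ and using $f\ge0$ yields (3.1). □

Next we prove the convergence of the iterates, again for both methods.

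**Lemma A.2.** *If $x^*$ is a limit point of $\{x_k\}$ and $F'(x^*)$ is invertible, then $F(x^*)=0$ and $x_k\to x^*$.*

**Proof.** The point $x^*$ is interior to $L$, and $g_k\to0$ by (3.1). Thus $F'(x^*)^{\mathrm T}F(x^*)=0$, which gives $F(x^*)=0$. By monotonicity, $\|F_k\|\to0$.

Since $F'$ is continuous at $x^*$ and $F(x)=F'(x^*)(x-x^*)+o(\|x-x^*\|)$, there are a ball $B$ centered at $x^*$ and $\mu\ge1$ such that

$$\|F'(x)^{-1}\|\le\mu,\qquad\|x-x^*\|\le\mu\|F(x)\|\qquad\text{for }x\in B.$$

If $x_k\in B$ and $m_k(s)\le m_k(0)$, then

$$\|s\|\le\mu\bigl(\|F_k+J_ks\|+\|F_k\|\bigr)\le2\mu\|F_k\|. \tag{A.3}$$

This applies to every trial step and, by (2.1) and the convexity of $m_k$, to $\lambda\bar s_k$ for $0\le\lambda\le1$. Therefore $x_k\in B$ implies $\|x_{k+1}-x^*\|\le3\mu\|F_k\|$, and for large $k$ this implies $x_{k+1}\in B$. The sequence visits $B$ infinitely often, so it eventually stays there. The same bound then gives $x_k\to x^*$. □

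In the situation of Lemma A.2, for all large $k$ every $s$ with $m_k(s)\le m_k(0)$ satisfies (A.3) and $\|s\|\le r$. By the Lipschitz continuity of $F'$, the remainder $w=F(x_k+s)-F_k-J_ks$ then obeys

$$\|w\|\le\tfrac12M\|s\|^2\le2M\mu^2\|F_k\|^2. \tag{A.4}$$

The two remaining proofs are independent of each other.

**Proof of Theorem 2.1.** By (3.1) and Lemma A.2, only (2.4) is left. Let $k$ be large and let $s$ be any trial step. Then $\|w\|\le\|F_k\|$ by (A.4), so

$$f(x_k+s)-m_k(s)\le\|F_k\|\,\|w\|+\tfrac12\|w\|^2\le M\|F_k\|\,\|s\|^2.$$

We have $\|F_k\|\le\mu\|g_k\|$, hence $\|s\|\le2\mu^2\|g_k\|$ by (A.3). Also $\|s\|\le M\|D_ks\|$. Thus $\tau=\|s\|/(2\mu^2M^5)$ is admissible in (A.1), and

$$m_k(0)-m_k(s)\ge\frac{\|F_k\|\,\|s\|}{4\mu^3M^6},\qquad\text{so that}\qquad1-\rho_k(s)\le4\mu^3M^7\|s\|\le8\mu^4M^7\|F_k\|.$$

The last bound tends to zero. So, for all large $k$, the first trial step is accepted with $\rho_k(s_k)\ge\beta_2$. By (2.5), $s_k$ is eventually a trial step of radius $\Delta_k\ge\Delta_{\min}$. As $\|D_k\bar s_k\|\to0$ by (A.3), the vector $\bar s_k$ is eventually feasible in (2.3) for that radius. Then $m_k(s_k)\le m_k(\bar s_k)$, and (2.1) gives (2.4). □

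**Proof of Theorem 2.2.** Parts (a) and (b) are Lemma A.2. For large $k$, (2.1) and (A.4) give

$$\|F(x_k+\bar s_k)\|\le\bigl(\bar\eta_k+2M\mu^2\|F_k\|\bigr)\|F_k\|.$$

Eventually $2M\mu^2\|F_k\|\le(1-t)(1-\eta_{\max})$, and then the factor in parentheses is at most

$$\bar\eta_k+(1-t)(1-\bar\eta_k)=1-t(1-\bar\eta_k).$$

Thus (2.2) holds with $\lambda=1$, and $s_k=\bar s_k$. This proves (c). □
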